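# Unit roots in the fractional autoregressive process with seasonal structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the seasonal autoregression of order one driven by fractional Gaussian noise, observed over $n$ cycles of $T\ge2$ seasons, when some coefficients are at or near $\pm1$. With white noise, a unit root is estimated at rate $n$ and its $t$-statistic has the Dickey–Fuller law. We show that both facts change when the Hurst index $H$ differs from $1/2$. If one season has a unit root and another is stable, the optimal rate is $n^{1+|H-1/2|}$ and the $t$-statistic is asymptotically standard normal. We find the optimal rate for each coefficient uniformly on $[-1,1]^T$, and a necessary and sufficient condition for local asymptotic mixed normality. We also describe the transition at $H-1/2\asymp1/\log n$. The rates and the normal unit root test remain available when $H$ is unknown.

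**Keywords:** seasonal autoregressive process; fractional Gaussian noise; unit root; mixed normality.

## 1. INTRODUCTION

River flows and many economic series combine seasonality with long memory. Cai and Shang (2025) model them by the seasonal fractional autoregressive process SFAR(1),
$$X_{tT+u}=\phi_uX_{(t-1)T+u}+\epsilon^H_{tT+u},\qquad u=1,\dots,T,\tag{1}$$
where $t$ counts cycles, $u$ is the season and $\epsilon^H$ is fractional Gaussian noise (fGn). Their initial estimator applies generalized least squares to each season separately. It builds on the nonseasonal theory of Brouste, Cai and Kleptsyna (2014) and Ben Hariz et al. (2024). The coefficients are assumed to stay away from $\pm1$. Yet the fit to about forty years of Colorado River data gives $0.96$ for one season, which is within $2/n$ of a unit root.

The seasons in (1) interact only through the noise. We ask whether they can nevertheless help one another: *do the other seasons make a unit root in one season easier to estimate and to test?*

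For $H=1/2$ they cannot, since they are independent. For every other $H$ they improve the rate by a power of $n$. The mechanism is visible for $T=2$.

- If $H>1/2$, the difference of the two seasonal noises has short memory, while a season with a unit root grows like $n^H$. This suggests the rate $n^{1/2+H}$.
- If $H<1/2$, the sum of the two noises is antipersistent, while a season with a unit root grows like $n^{1/2}$. This suggests the rate $n^{3/2-H}$.

We prove that these rates are optimal. We also prove that a very small amount of seasonality removes the nonstandard asymptotics. Near $+1$, mixed normality fails only when all coefficients are within $O(1/n)$ of one and within $O(n^{-1-|H-1/2|})$ of each other.

Least squares for unit roots with fractional errors was studied by Sowell (1990) and Chan and Terrin (1995), and its limits are nonstandard. The seasonal test of Dickey, Hasza and Fuller (1984) concerns $\phi=(1,\dots,1)$, which turns out to be exceptional here. The closest idea is due to Hansen (1995). He showed that stationary covariates turn the Dickey–Fuller law into a combination of that law and a normal law, the rate remaining $n$. In (1) the other seasons act as covariates whose long-run correlation with the relevant noise tends to one.

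Mixed normal limits are also known for cointegrating coefficients (Phillips, 1991; Jeganathan, 1999; Robinson and Hualde, 2003). Our parameter is instead the autoregressive root itself. Normal $t$-statistics and rates above $n$ at a unit root are known to arise from a drift (West, 1988) or from infinite variance (Knight, 1989), and neither is present here. Uniform inference near unit roots under short memory is treated by Mikusheva (2007) and Holberg and Ditlevsen (2023). We know of no earlier version of the rates or of the criterion below.

Section 2 gives the results for known $H$, and Section 3 treats unknown $H$. Section 4 concludes. The proofs are in Section 5, and Section 6 contains auxiliary results.

## 2. Generalized least squares estimator of SFAR(1) models with unit roots

### 2.1. Problem statements and assumptions

Fix $T\ge2$. We observe (1) for $t=0,\dots,n-1$, with $X_s=0$ for $s\le0$. The noise has autocovariance
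$$\rho_H(k)=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{ik\mu}f_H(\mu)\,d\mu,$$
where
$$f_H(\mu)=c_H(1-\cos\mu)\sum_{j\in\mathbb Z}|\mu+2\pi j|^{-2H-1}.\tag{2}$$
The constant $c_H>0$ is smooth in $H$, and $f_{1/2}=1$.

$(A_0)$: The parameter $(\phi,H)$ lies in $\Theta=[-1,1]^T\times[H_1,H_2]$, where $0<H_1<H_2<1$. It may depend on $n$.

Let $X$ and $\epsilon$ be the vectors of observations and noises, and let $\Gamma=\Gamma_n(H)$ be the covariance matrix of $\epsilon$. Let $Z$ be the $nT\times T$ matrix whose row $tT+u$ is $X_{(t-1)T+u}e_u^\top$. Then $X=Z\phi+\epsilon$. Put
$$J=Z^\top\Gamma^{-1}Z,\qquad \Delta=Z^\top\Gamma^{-1}\epsilon,\qquad \mathcal I=\mathcal I_n=E J .$$
The map $\epsilon\mapsto X$ has Jacobian one. Hence, for all $\phi,h\in\mathbb R^T$, the log-likelihood satisfies
$$l_n(\phi+h,H)-l_n(\phi,H)=h^\top\Delta-\tfrac12h^\top Jh.\tag{3}$$
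It is maximized by the joint generalized least squares estimator
$$\hat\phi=J^{-1}Z^\top\Gamma^{-1}X=\phi+J^{-1}\Delta.$$
The $t$-statistic of season $u$ is $t_u=(\hat\phi_u-\phi_u)/\sqrt{(J^{-1})_{uu}}$.

**Notation.** We write
$$d=H-\tfrac12,\qquad\delta=|d|,\qquad\omega=\max_u\phi_u-\min_u\phi_u,\qquad \ell_u=\min\{n,(1-|\phi_u|)^{-1}\},$$
and $\bar\Delta=\mathcal I^{-1/2}\Delta$, $\bar J=\mathcal I^{-1/2}J\mathcal I^{-1/2}$. Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $T,H_1,H_2$, and $n$ exceeds such a constant. Stochastic orders are taken along an arbitrary sequence in $\Theta$, so they are uniform.

### 2.2. The optimal rate

Define
$$r_u=\sqrt{n\ell_u}\,\Big(1+\mathbf 1_{\{\phi_u>0\}}\,\ell_u^{\delta}\min\{1,\ell_u\omega\}\Big).\tag{4}$$

**Proposition 2.1.** *Under $(A_0)$, $(\mathcal I^{-1})_{uu}\asymp r_u^{-2}$ for every $u$. Moreover, $\bar\Delta$, $\bar J$ and $\bar J^{-1}$ are $O_P(1)$.*

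**Theorem 2.2.** *Under $(A_0)$, the following hold for every $u$.*

1. *$r_u(\hat\phi_u-\phi_u)=O_P(1)$.*
2. *There is $\phi'\in[-1,1]^T$ with $|\phi'-\phi|\lesssim1/r_u$ such that every estimator $\check\phi_u$, even one that uses $H$, satisfies*
$$\max_{\psi\in\{\phi,\phi'\}}P_{\psi,H}\big(|\check\phi_u-\psi_u|\ge c/r_u\big)\ge\tfrac14 .$$
3. *For estimators that use only season $u$, assertion 2 holds with $\sqrt{n\ell_u}$ in place of $r_u$.*

The bracket in (4) is therefore what the other seasons contribute. For a fixed parameter the orders are as follows.

| Parameter | Lower bound from season $u$ alone | Optimal rate from all seasons |
|---|---|---|
| $-1<\phi_u<1$ | $\sqrt n$ | $\sqrt n$ |
| $\phi_u=-1$ | $n$ | $n$ |
| $\phi=(1,\dots,1)$ | $n$ | $n$ |
| $\phi_u=1$ and some $\phi_v\ne1$ | $n$ | $n^{1+\delta}$ |

### 2.3. The limit distribution

In view of (3), we call the model *locally asymptotically mixed normal* (LAMN) along a sequence of parameters if every subsequential limit in law of $(\bar\Delta,\bar J)$ has the form $(V^{1/2}\zeta,V)$, with $\zeta\sim\mathcal N(0,I_T)$ independent of $V$. See Jeganathan (1995) for this notion. Consider the following condition.

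$(A_1)$: $\quad n(1+\min_u\phi_u)\to\infty\quad$ and $\quad n(1-\max_u\phi_u)+n^{\delta}\min\{1,n\omega\}\to\infty$.

**Theorem 2.3.** *Under $(A_0)$, the model is LAMN if and only if $(A_1)$ holds. In that case*
$$(\hat\phi-\phi)^\top J(\hat\phi-\phi)\xrightarrow{\mathcal L}\chi^2_T,\qquad t_u\xrightarrow{\mathcal L}\mathcal N(0,1),\quad u=1,\dots,T .$$

**Remark 1.** For $H=1/2$, condition $(A_1)$ excludes a layer of width of order $1/n$ along every face of the cube. For fixed $H\ne1/2$, the faces $\phi_u=1$ become regular, apart from a set of length $O(1/n)$ and width $O(n^{-1-\delta})$ at the vertex $(1,\dots,1)$. For example, $\phi=(1,1-1/n)$ satisfies $(A_1)$. The faces $\phi_u=-1$ remain singular.

The next theorem shows how the Dickey–Fuller law disappears as $H$ leaves $1/2$.

**Theorem 2.4.** *Let $\phi_1=1$, let $\phi_2,\dots,\phi_T\in(-1,1)$ be fixed, and suppose that $(H-\frac12)\log n\to\tau\in\mathbb R$. Then*
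$$t_1\xrightarrow{\mathcal L}\varrho\,\frac{\int_0^1\mathbb W\,d\mathbb W}{(\int_0^1\mathbb W^2)^{1/2}}+\sqrt{1-\varrho^2}\,\zeta,\qquad \varrho=\Big(1+\frac{4(T-1)}{T^2}\sinh^2\tau\Big)^{-1/2},$$
*where $\mathbb W$ is a Brownian motion and $\zeta$ is an independent standard normal variable.*

**Remark 2.** This is the family of Hansen (1995), with an explicit parameter. It warns that the normal limit is approached slowly when $H$ is close to $1/2$. For $T=4$, $H=0.6$ and $n=41$, the formula with $\tau=d\log n$ gives $\varrho\approx0.95$.

## 3. Two-step estimator of SFAR(1) models

Suppose now that $H$ is unknown. We need an initial estimator that works without knowing which seasons have unit roots. Put
$$W_t=X_{tT+1}-2X_{(t-2)T+1}+X_{(t-4)T+1},\qquad\hat\gamma_j=\frac1n\sum_{t=0}^{n-1-j}W_tW_{t+j}.$$
Let $F_H$ be the function with Fourier coefficients $\rho_H(jT)$. Let $\gamma_j(\varphi,H)$ be the Fourier coefficients of
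$$g_{\varphi,H}(\lambda)=\frac{|1-e^{2i\lambda}|^4}{|1-\varphi e^{i\lambda}|^2}F_H(\lambda).$$
Choose a measurable minimizer $(\tilde\varphi,\tilde H)$ of $\sum_{j\ge0}2^{-j}(\hat\gamma_j-\gamma_j(\varphi,H))^2$ over $[-1,1]\times[H_1,H_2]$.

**Proposition 3.1.** *Under $(A_0)$, $E(\tilde H-H)^2\le C/n$.*

Define $\tilde J$, $\tilde\phi$ and $\tilde t_u$ like $J$, $\hat\phi$ and $t_u$, using $\Gamma_n(\tilde H)$.

**Theorem 3.2.** *Under $(A_0)$, $r_u(\tilde\phi_u-\phi_u)=O_P(1)$ for every $u$. If $|\phi_u|\to1$, then*
$$r_u(\tilde\phi_u-\hat\phi_u)\xrightarrow{P}0,\qquad\tilde t_u-t_u\xrightarrow{P}0.$$

**Corollary 3.3.** *Fix $H\ne1/2$ and the coefficients $\phi_v\in(-1,1]$, $v\ne u$, not all equal to one. Reject $\phi_u=1$ when $(\tilde\phi_u-1)/\sqrt{(\tilde J^{-1})_{uu}}$ is below the standard normal $\alpha$-quantile. This test has asymptotic level $\alpha$, and its power tends to one if $n^{1+\delta}(1-\phi_u)\to\infty$. If $n^{1+\delta}(1-\phi_u)\to0$, no test has asymptotic power above its level.*

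## 4. Conclusions and perspectives

Fractional noise makes a unit root in one season easier to handle than white noise does, whether the noise is persistent or antipersistent. The gain requires joint estimation of the seasons, and it does not require knowledge of $H$.

The proofs of Proposition 2.1 and Theorems 2.2 and 2.3 use only $f_H(\mu)\asymp|\mu|^{-2d}$. They therefore also cover stationary, invertible Gaussian FARIMA noise with known covariance. We have not treated explosive coefficients, seasonal intercepts or higher orders. Theorem 2.3 characterizes mixed normality of the full model, and a particular contrast may still have a normal $t$-statistic when $(A_1)$ fails.

## 5. Proofs of the main results

We first compute the information up to constants. We write $\|\cdot\|_F$, $\|\cdot\|_{op}$ and $\|\cdot\|_\nu$ for the Frobenius, operator and Schatten norms.

### 5.1. The information matrix

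Identify $\mathbb R^{nT}$ with $\mathbb R^n\otimes\mathbb R^T$, indexed by cycle and season. Let $S$ be the $n\times n$ matrix with ones just below the diagonal. For a power series $p$, the matrix $p(S)$ is lower triangular Toeplitz, and all such matrices commute. Put
$$a_u(w)=\frac w{1-\phi_uw},\qquad A_u=a_u(S),\qquad B_d=(I-S)^{-d}.$$
Summing absolute values of coefficients gives $\|A_u\|_{op}\le\ell_u$ and $\|B_{-\delta}\|_{op}\le2$. Let
$$\Pi=T^{-1}\mathbf 1\mathbf 1^\top,\qquad\Pi^\perp=I-\Pi,\qquad\Lambda=B_d\otimes\Pi+I\otimes\Pi^\perp .$$
By Lemma 6.1, $R=(\Lambda^{-1}\Gamma\Lambda^{-\top})^{1/2}$ and $R^{-1}$ have bounded operator norms. Put $Q=\Lambda R$. Then $\Gamma=QQ^\top$, and $\xi=Q^{-1}\epsilon$ is standard normal.

We have $Zh=L_h\epsilon$, where $L_h=\sum_uh_uA_u\otimes e_ue_u^\top$. Define
$$\tilde K_h=\Lambda^{-1}L_h\Lambda,\qquad K_h=Q^{-1}L_hQ=R^{-1}\tilde K_hR.$$
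Then
$$h^\top\Delta=\xi^\top K_h\xi,\qquad h^\top Jh=|K_h\xi|^2,\qquad h^\top\mathcal Ih=\|K_h\|_F^2 .\tag{5}$$
Since $L_h$ is strictly lower triangular, $\operatorname{tr}K_h=\operatorname{tr}K_hK_g=0$. In particular, $\Delta$ has mean zero and covariance $\mathcal I$.

Let $P=\operatorname{diag}(p_1,\dots,p_T)$ consist of real power series, and let $M=\sum_up_u(S)\otimes e_ue_u^\top$. Then $\Lambda^{-1}M\Lambda$ is the block lower triangular Toeplitz matrix with symbol
$$\Pi P\Pi+\Pi^\perp P\Pi^\perp+(1-w)^{-d}\,\Pi^\perp P\Pi+(1-w)^{d}\,\Pi P\Pi^\perp .\tag{6}$$
The four terms are orthogonal for the Frobenius product. For a numerical diagonal matrix $P$,
$$\|\Pi^\perp P\Pi\|_F^2=\|\Pi P\Pi^\perp\|_F^2=\frac1{2T^2}\sum_{u,v}(p_u-p_v)^2 .$$
Also $\|YB_{-\delta}\|_F\le2\|Y\|_F\le4\|YB_\delta\|_F$ for every $Y$. Comparing (6) with the case $d=0$, we obtain
$$\|Q^{-1}MQ\|_F^2\asymp\sum_u\|p_u(S)\|_F^2+\sum_{u,v}\|(p_u-p_v)(S)B_\delta\|_F^2 .\tag{7}$$
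This holds for arbitrary $p_1,\dots,p_T$.

From now on let $w=e^{-1/n+i\lambda}$ with $|\lambda|\le\pi$, and put
$$\sigma_h(\lambda)=\sum_u|h_ua_u(w)|+|1-w|^{-\delta}\sum_{u,v}|h_ua_u(w)-h_va_v(w)| .$$
By Parseval's identity, $\int|a_u(w)|^2d\lambda\asymp\ell_u$. Hence (7) and Lemma 6.2 give
$$h^\top\mathcal Ih\asymp n\|\sigma_h\|_{L^2}^2\gtrsim n\sum_u\ell_uh_u^2,\qquad \mathcal I_{\lfloor n/T\rfloor}\ge c\,\mathcal I_n .\tag{8}$$

### 5.2. Proof of Proposition 2.1

Recall that $1/(\mathcal I^{-1})_{uu}=\min\{h^\top\mathcal Ih:h_u=1\}$. Write $\ell=\ell_u$.

**(1) Lower bound for the minimum.** By (8), the minimum is at least $cn\ell$. Suppose that $\phi_u>0$, and choose $v$ with $|\phi_u-\phi_v|\ge\omega/2$. For real $y$ and $z\neq0$ we have $|1-yz|\ge|\operatorname{Im}z|/|z|$. Taking $z=a_v/a_u$ gives
$$|a_u-ya_v|\ge|a_u|\,\frac{|\phi_u-\phi_v|\,|\operatorname{Im}w|}{|1-\phi_uw|\,|1-\phi_vw|}.$$
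On the arc $1/(2\ell)\le\lambda\le1/\ell$ we have
$$\operatorname{Im}w\asymp|1-w|\asymp1/\ell,\qquad|1-\phi_uw|\lesssim1/\ell,\qquad|1-\phi_vw|\lesssim1/\ell+\omega .$$
On this arc, therefore, $\sigma_h\gtrsim\ell^{1+\delta}\min\{1,\ell\omega\}$ whenever $h_u=1$. Integration shows that the minimum is at least $cr_u^2$.

**(2) Upper bound for the minimum.** We use $|1-w|\gtrsim|\lambda|$ and $\sup_\Theta2\delta<1$.

If $\phi_u\le0$, then $|1-\phi_uw|\gtrsim1/\ell+\pi-|\lambda|$. So $\|\sigma_{e_u}\|_{L^2}^2\lesssim\ell$, and $h=e_u$ suffices.

If $\phi_u>0$, then $|1-\phi_uw|\gtrsim1/\ell+|\lambda|$, and
$$\int|a_u|^2|1-w|^{-2\delta}d\lambda\lesssim\ell^{1+2\delta},\qquad \mathcal I_{uu}\lesssim n\ell^{1+2\delta}.\tag{9}$$
So $h=e_u$ suffices when $\ell\omega\ge c_0$, for a constant $c_0\in(0,1/2)$ to be chosen. If $\ell\omega<c_0$ and $c_0$ is small, then $|a_v|\le2|a_u|$ for all $v$. Moreover,
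$$|a_v-a_{v'}|=|\phi_v-\phi_{v'}|\,|a_va_{v'}|\lesssim\ell\omega\,|a_u| .$$
By (8) and (9), the choice $h=\mathbf 1$ gives $h^\top\mathcal Ih\lesssim n\ell+n\ell^{1+2\delta}(\ell\omega)^2\asymp r_u^2$.

**(3) Tightness.** We have $E|\bar\Delta|^2=E\operatorname{tr}\bar J=T$. It remains to bound $\lambda_{\min}(\bar J)$ from below. Fix a unit vector $a$ and put $h=\mathcal I^{-1/2}a$. Then $|\bar J^{1/2}a|\ge c|\tilde K_hR\xi|$. Since $R^2\ge c^2I$, the vector $R\xi$ has the law of $c\zeta+\zeta'$, with $\zeta$ standard normal and independent of $\zeta'$.

Divide the cycles into $T$ consecutive groups of length $\lfloor n/T\rfloor$, ignoring the remainder. The matrix $\tilde K_h$ is block lower triangular Toeplitz. So group $i$ of $\tilde K_h(c\zeta+\zeta')$ equals $cM\zeta^{(i)}$ plus a function of $\zeta',\zeta^{(1)},\dots,\zeta^{(i-1)}$. Here $M$ is the matrix $\tilde K_h$ for sample size $\lfloor n/T\rfloor$, and $\|M\|_F\ge c$ by (8). Successive conditioning and Lemma 6.3 give
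$$P(|\bar J^{1/2}a|\le2x)\le Cx^T .$$
On the event $\operatorname{tr}\bar J\le m^2$, the map $a\mapsto|\bar J^{1/2}a|$ is $m$-Lipschitz. For $x\le m$, the unit sphere has an $(x/m)$-net with at most $C(m/x)^{T-1}$ points. Therefore
$$P(\lambda_{\min}(\bar J)\le x^2)\le T/m^2+Cm^{T-1}x .$$
Choose $m$ large and then $x$ small. ∎

We record a consequence for later use. For every $h$,
$$|h_u|\lesssim(h^\top\mathcal Ih)^{1/2}/r_u,\tag{10}$$
and both $r_u^2(J^{-1})_{uu}$ and its reciprocal are $O_P(1)$.

### 5.3. Proof of Theorem 2.2

Assertion 1 follows from $\hat\phi-\phi=\mathcal I^{-1/2}\bar J^{-1}\bar\Delta$ and (10).

For assertion 2, take the vector $h\in\{e_u,\mathbf 1\}$ from step (2) above. Put $\phi'=\phi-sh/r_u$ if $\phi_u>0$, and $\phi'=\phi+sh/r_u$ otherwise, where $0<s\le1/2$. This point is in the cube, because $h=\mathbf 1$ is used only when all coefficients exceed $-1/2$. By (3), the Kullback–Leibler divergence from $\phi$ to $\phi'$ is
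$$\tfrac12s^2h^\top\mathcal Ih/r_u^2\le Cs^2.$$
For a small constant $s$, Pinsker's inequality bounds the total variation distance by $1/2$. Since $|\phi'_u-\phi_u|=s/r_u$, the assertion follows.

For assertion 3, Lemma 6.1 shows that the covariance of the noise in season $u$ is comparable to $T^{-1}B_dB_d^\top+(1-T^{-1})I$. This is comparable to $B_{d_+}B_{d_+}^\top$, where $d_+=\max(d,0)$. Since $B_{d_+}$ commutes with $A_u$, the computation leading to (5) shows that this season alone has Fisher information of order $\|A_u\|_F^2\asymp n\ell_u$. The same two-point argument applies. ∎

### 5.4. Proof of Theorem 2.3

Put $\varepsilon_n=\max_u\ell_u/r_u$. By (4), $\varepsilon_n\not\to0$ exactly when, along a subsequence, some $u$ has $\ell_u\asymp n$ and a bounded bracket in (4). Distinguishing the two signs of $\phi_u$ shows that $(A_1)$ is equivalent to $\varepsilon_n\to0$.

**(1) Sufficiency.** The product $L_hL_g$ has the form required in (7), with $p_u=h_ug_ua_u^2$. We use the identity
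$$h_ug_uA_u^2-h_vg_vA_v^2=g_uA_u(h_uA_u-h_vA_v)+h_vA_v(g_uA_u-g_vA_v).$$
Together with (7), (10) and $\|A_u\|_{op}\le\ell_u$, it gives
$$\|K_hK_g\|_F\lesssim\|K_h\|_F\max_u|g_u|\ell_u+\|K_g\|_F\max_u|h_u|\ell_u\lesssim\varepsilon_n\|K_h\|_F\|K_g\|_F .$$
Apply Lemma 6.4 to the matrices $K_h$ with $h=\mathcal I^{-1/2}e_i$, $i=1,\dots,T$. If $\varepsilon_n\to0$, every subsequential limit of $(\bar\Delta,\bar J)$ has the characteristic function of $(V^{1/2}\zeta,V)$. By Proposition 2.1, $V$ is almost surely invertible.

The Wald statistic equals $\bar\Delta^\top\bar J^{-1}\bar\Delta$. Also,
$$t_u=a^\top\bar J^{-1}\bar\Delta\big/(a^\top\bar J^{-1}a)^{1/2},$$
where $a$ is the deterministic unit vector in the direction $\mathcal I^{-1/2}e_u$. Passing to subsequences along which $a$ converges gives both limits.

**(2) Necessity.** Suppose that the model is LAMN and that $\ell_u\ge cr_u$ along a subsequence. Constants in this step may depend on the subsequence. Since $r_u\ge\sqrt{n\ell_u}$, we have $1-|\phi_u|\le C/n$ and $r_u\le Cn$. Put
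$$h=\operatorname{sign}(\phi_u)\,\mathcal I^{-1}e_u\big/\sqrt{(\mathcal I^{-1})_{uu}}.$$
Then $h^\top\mathcal Ih=1$ and $|h_u|\ge c/n$, and $h_u$ has the sign of $\phi_u$.

Along a further subsequence, $(h^\top\Delta,h^\top Jh)$ converges in law to $(\sqrt v\,\zeta,v)$. Here $v$ is finite and $\zeta\sim\mathcal N(0,1)$ is independent of $v$. Fix $s>0$. By (3), the likelihood ratio of $\phi+sh$ to $\phi$ converges, jointly with $h^\top Jh$, to $\exp(s\sqrt v\,\zeta-s^2v/2)$. This limit has conditional mean one given $v$. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the statistic $h^\top Jh$ converges in law to $v$ under $\phi+sh$ as well.

Under $\phi+sh$, formula (5) gives $h^\top Jh=|K_h^{(s)}\xi|^2$, where $K_h^{(s)}$ is built from the shifted coefficients. We have $|\phi_u+sh_u|\ge1+(cs-C)/n$. For large $s$, formula (7) therefore yields
$$\liminf_n\|K_h^{(s)}\|_F^2\gtrsim\liminf_n\,h_u^2\sum_{j=1}^{n-1}(n-j)|\phi_u+sh_u|^{2(j-1)}\gtrsim e^{(cs-C)/2}.$$
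Lemma 6.3 now gives $P(v<x^2)\le Cxe^{-cs/4}$ for all $x>0$ and all large $s$. Letting $s\to\infty$ contradicts the finiteness of $v$. ∎

### 5.5. Proof of Theorem 2.4

We need a lemma that separates persistent seasons from stable ones. A Toeplitz matrix with symbol $f$ has Schatten $\nu$-norm at most $n^{1/\nu}\|f\|_{L^\nu}$ for $\nu\ge1$, with normalized Lebesgue measure (Avram, 1988). Conjugation by $\operatorname{diag}(e^{-j/n})$ turns this into
$$\|p(S)\|_\nu\le e\,n^{1/\nu}\|p(e^{-1/n+i\,\cdot})\|_{L^\nu}.\tag{11}$$
By (6), it follows that $\|K_h\|_\nu\lesssim n^{1/\nu}\|\sigma_h\|_{L^\nu}$. Fix $\nu\in(2,8]$ with $\sup_\Theta\nu\delta<1$.

**Lemma 5.1.** *Suppose that $\phi$ converges as $n\to\infty$, and let $U$ be the set of seasons with limit $\pm1$. Let $M$ be a deterministic matrix with $\|M\|_\nu=O(n^{1/\nu})$. Then, for every deterministic sequence $h\ne0$ supported in $U$,*
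$$\langle K_h\xi,M\xi\rangle=o_P(\sqrt n\,\|K_h\|_F).$$
*One may take $M=K_{e_v}$ for $v\notin U$.*

*Proof.* For $v\notin U$ we have $\sigma_{e_v}=O(|\lambda|^{-\delta})$, which proves the last claim.

Let $\nu'=\nu/(\nu-1)<2$. On $\{|\sin\lambda|\ge\beta\}$ we have $\sigma_h\le C_\beta|h|$. This is $o(\|\sigma_h\|_{L^2})$ by (8), because $\ell_u\to\infty$ for $u\in U$. By Hölder's inequality, the complementary set contributes at most $C\beta^{1/\nu'-1/2}\|\sigma_h\|_{L^2}$ to $\|\sigma_h\|_{L^{\nu'}}$. Hence $\|\sigma_h\|_{L^{\nu'}}=o(\|\sigma_h\|_{L^2})$, and
$$|E\langle K_h\xi,M\xi\rangle|\le\|K_h\|_{\nu'}\|M\|_\nu=o(n\|\sigma_h\|_{L^2})=o(\sqrt n\,\|K_h\|_F).$$
The variance is at most $2\|K_h\|_F^2\|M\|_{op}^2=O(n^{2/\nu}\|K_h\|_F^2)$. ∎

In the setting of the theorem, $n^\delta$ is bounded. By (8) and step (2) of Section 5.2, $\mathcal I$ is comparable to $\operatorname{diag}(n^2,n,\dots,n)$. Lemma 5.1 gives $J_{1v}=o_P(n^{3/2})$ for $v\ge2$. With Proposition 2.1, this yields
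$$t_1=\Delta_1/\sqrt{J_{11}}+o_P(1).$$

The $j$th coefficient of $A_1B_{\pm d}$ is $\prod_{i<j}(1\pm d/i)$, for $j\ge1$. These coefficients are bounded for $j<n$. They tend to $e^{\pm\tau}$ uniformly for $\beta n\le j<n$, for each $\beta>0$. Thus $\|A_1B_{\pm d}-e^{\pm\tau}A_1\|_F=o(n)$. Also $\|R-I\|_{op}\to0$ by Lemma 6.1. So (6) gives
$$\|K_{e_1}-A_1\otimes xy^\top\|_F=o(n),\qquad x=(e^{-\tau}\Pi+\Pi^\perp)e_1,\quad y=(e^{\tau}\Pi+\Pi^\perp)e_1 .$$
Both matrices have trace zero. Let $\xi_t\in\mathbb R^T$ be the blocks of $\xi$, and put $Y_t=\sum_{s<t}y^\top\xi_s$. Then
$$\Delta_1=\sum_tY_t\,x^\top\xi_t+o_P(n),\qquad J_{11}=|x|^2\sum_tY_t^2+o_P(n^2).$$
Since $x^\top y=1$, the correlation of $x^\top\xi_t$ and $y^\top\xi_t$ is $1/(|x||y|)$. Moreover,
$$|x|^2|y|^2=\Big(1+\frac{e^{-2\tau}-1}T\Big)\Big(1+\frac{e^{2\tau}-1}T\Big)=\varrho^{-2}.$$
Write $x^\top\xi_t/|x|=\varrho\,y^\top\xi_t/|y|+\sqrt{1-\varrho^2}\,\zeta_t$, with $(\zeta_t)$ standard normal and independent of $(Y_t)$. The first term contributes $\varrho$ times the Dickey–Fuller statistic of a Gaussian random walk, which converges by Donsker's theorem. Given $(Y_t)$, the second contributes exactly $\mathcal N(0,1-\varrho^2)$. ∎

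### 5.6. Proof of Proposition 3.1

Let $\|\gamma\|_*^2=\sum_j2^{-j}\gamma_j^2$, and put $\psi(z)=(1-z^2)^2/(1-\varphi z)=\sum_i\psi_iz^i$. For $|z|=1$ and $|\varphi|\le1$ we have $|1-\varphi z|\ge|1-z^2|/4$. Formula (12) below gives $F_H+|\partial_HF_H|\lesssim1/|\lambda|$. Hence $g_{\varphi,H}$ and its first derivatives in $(\varphi,H)$ are uniformly bounded. By dominated convergence, $(\varphi,H)\mapsto\gamma(\varphi,H)$ is $C^1$ for $\|\cdot\|_*$ on the closed rectangle.

**(1) Sampling error.** Take $\varphi=\phi_1$. Then $W_t$ is the truncation to $i\le t$ of
$$W_t^\circ=\sum_{i\ge0}\psi_i\epsilon^H_{(t-i)T+1},$$
which is stationary with autocovariances $\gamma_j$. For $i\ge4$ we have $\psi_i=(1-\varphi^2)^2\varphi^{i-4}$. So
$$\sum_t\|W_t-W_t^\circ\|_{L^4}\lesssim\sum_ii|\psi_i|\le C.$$
Replacing $W$ by $W^\circ$ therefore changes $\hat\gamma_j$ by at most $C/n$ in $L^2$. For $W^\circ$, the bias is at most $Cj/n$, and the variance is at most $2n^{-1}\sum_{k\in\mathbb Z}\gamma_k^2\le C/n$. Thus $E\|\hat\gamma-\gamma\|_*^2\le C/n$.

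**(2) The map is injective.** If $g_{\varphi,H}=g_{\varphi',H'}$, then $|1-\varphi'z|^2F_H=|1-\varphi z|^2F_{H'}$ for $z=e^{i\lambda}$. We use the convergent expansion
$$\rho_H(k)=H(2H-1)k^{2H-2}+\sum_{i\ge2}\binom{2H}{2i}k^{2H-2i},\qquad k\ge2 .$$
For $H\ne1/2$, the Fourier coefficients of $|1-\varphi'z|^2F_H$ have exact order $j^{2H-2}$ if $\varphi'\ne1$, and $j^{2H-4}$ if $\varphi'=1$. For $H=1/2$ they vanish eventually. These cases determine $H$. So $H=H'$, and then $\varphi=\varphi'$.

**(3) The derivative is injective.** If it annihilates $(x,y)$, then
$$y\,|1-\varphi z|^2\,\partial_HF_H=x\,(2\varphi-2\cos\lambda)F_H .$$
If $\varphi=1$, first cancel the factor $2-2\cos\lambda$. The Fourier coefficients on the left are then asymptotic to a nonzero constant times $y\,\partial_H\rho_H(jT)$. For $H\ne1/2$, $\partial_H\rho_H(jT)$ has exact order $j^{2H-2}\log j$, while the coefficients on the right are $O(j^{2H-2})$. For $H=1/2$, it has exact order $1/j$, while those on the right vanish eventually. So $y=0$, and then $x=0$.

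Consequently $|\theta-\theta'|\le C\|\gamma(\theta)-\gamma(\theta')\|_*$ on the rectangle. Otherwise a sequence of violating pairs would have a common limit point by step (2), and the derivative there would annihilate a unit vector. The minimizer satisfies $\|\gamma(\tilde\varphi,\tilde H)-\gamma\|_*\le2\|\hat\gamma-\gamma\|_*$, so step (1) completes the proof. ∎

### 5.7. Proof of Theorem 3.2

Choose $0<\eta<1/16$ with $[H_1-\eta,H_2+\eta]\subset(0,1)$, and put $G(s)=Q^{-1}\Gamma_n(H+s)Q^{-\top}$. Differentiating (2) gives
$$|\partial_H^jf_{H+s}|\le Cf_{H+\eta},\qquad j=1,2,\quad|s|\le\eta/2.$$
So $G'(s)$ and $G''(s)$ lie between $-CG(\eta)$ and $CG(\eta)$. By Lemma 6.1 and (11),
$$\|G(\eta)\|_8\lesssim\|B_\eta\otimes\Pi+I\otimes\Pi^\perp\|_{16}^2\lesssim n^{1/8}.$$
By monotonicity of eigenvalues, $G'(s)$ and $G''(s)$ obey the same bound. In particular, $D=G'(0)$ satisfies $\|D\|_F\lesssim\sqrt n$ and $\|D\|_\nu\lesssim n^{1/\nu}$. For $s=\tilde H-H=O_P(n^{-1/2})$, Taylor's formula gives
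$$G(s)^{-1}=I-sD+\mathcal E,\qquad\|sD\|_{op}=O_P(n^{-3/8}),\qquad\|\mathcal E\|_{op}=O_P(n^{-3/4}).$$

Let $\mathsf Z=Q^{-1}Z$, whose columns are $K_{e_u}\xi$. Then
$$J=\mathsf Z^\top\mathsf Z,\qquad\tilde J=\mathsf Z^\top G(s)^{-1}\mathsf Z,\qquad\tilde\phi-\phi=\tilde J^{-1}\mathsf Z^\top G(s)^{-1}\xi .$$
The columns of $\mathsf ZJ^{-1/2}$ are orthonormal, and $|\xi|=O_P(\sqrt n)$. Hence $J^{-1/2}\tilde JJ^{-1/2}=I+o_P(1)$. With $b=\mathsf Z^\top D\xi$ and $x=J^{-1}b$, we also get
$$J^{1/2}(\tilde\phi-\hat\phi)=-sJ^{1/2}x+o_P(1),\qquad|J^{1/2}x|\le|D\xi|=O_P(\sqrt n).$$
Proposition 2.1 and (10) now give $r_u(\tilde\phi_u-\hat\phi_u)=O_P(1)$. This proves the first assertion.

For the second, pass to a subsequence along which $\phi$ converges, and define $U$ as in Lemma 5.1, so that $u\in U$. By (8), $n|x|^2\lesssim x^\top\mathcal Ix=O_P(n)$. The rows in $U$ of the equation $Jx=b$ read
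$$J_{UU}x_U=b_U-J_{UU^c}x_{U^c}.$$
Lemma 5.1, applied with $M=D$ and with $M=K_{e_v}$, shows that $\mathcal I_{UU}^{-1/2}$ times the right side is $o_P(\sqrt n)$. Since $J_{UU}\ge\lambda_{\min}(\bar J)\,\mathcal I_{UU}$, it follows that $x_U^\top\mathcal I_{UU}x_U=o_P(n)$. By (10), $r_ux_u=o_P(\sqrt n)$, and so $r_u(\tilde\phi_u-\hat\phi_u)=o_P(1)$. Finally, $(\tilde J^{-1})_{uu}/(J^{-1})_{uu}\to1$ in probability, which gives $\tilde t_u-t_u=o_P(1)$. ∎

### 5.8. Proof of Corollary 3.3

The test statistic equals $\tilde t_u-(1-\phi_u)/\sqrt{(\tilde J^{-1})_{uu}}$. Condition $(A_1)$ holds under the null, so Theorems 2.3 and 3.2 give the level.

Under any alternative, $\tilde t_u=O_P(1)$, and the second term has exact order $r_u(1-\phi_u)$ in probability. By (4), this tends to infinity when $n^{1+\delta}(1-\phi_u)\to\infty$. Indeed, $r_u(1-\phi_u)\ge\sqrt{n/\ell_u}$ if $\ell_u<n$, and $r_u\asymp n^{1+\delta}$ if $\phi_u>0$ and $\ell_u\asymp n$.

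By (3) and (9), the Kullback–Leibler divergence from the null to the alternative is at most $Cn^{2+2\delta}(1-\phi_u)^2$. This proves the last assertion. ∎

## 6. Auxiliary results

**Lemma 6.1.** *There is a function $\kappa(H)\ge1$, bounded on compact subsets of $(0,1)$ and tending to one as $H\to1/2$, such that for all $n$*
$$\kappa(H)^{-1}\Lambda\Lambda^\top\le\Gamma_n(H)\le\kappa(H)\Lambda\Lambda^\top .$$

*Proof.* Write $\approx$ for a two-sided inequality with a constant of this kind. The vectors $(\epsilon^H_{tT+u})_{u\le T}$ form a stationary sequence with matrix symbol
$$F(\lambda)=\sum_{\mu}f_H(\mu)\Pi_\mu,\qquad\Pi_\mu=T^{-1}\big(e^{i(u-v)\mu}\big)_{u,v}.\tag{12}$$
The sum is over the $T$ solutions $\mu\in(-\pi,\pi]$ of $T\mu\equiv\lambda\pmod{2\pi}$. The $\Pi_\mu$ are orthogonal projections with sum $I$. Every solution other than $\lambda/T$ satisfies $|\mu|\ge\pi/T$.

By (2), $|\mu|^{2d}f_H(\mu)$ is positive and jointly continuous, and it equals one at $H=1/2$. With $q=|1-e^{i\lambda}|^{-2d}$, it follows that
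$$F\approx I+(q-1)\Pi_{\lambda/T}.$$
This matrix and $I+(q-1)\Pi$ both have least eigenvalue $\min(1,q)$. They differ by at most $C|\lambda||q-1|$ in norm. The quantity $\sup_\lambda|\lambda||q-1|/\min(1,q)$ is bounded for $|d|\le1/2$ and tends to zero with $d$. Hence $F\approx q\Pi+\Pi^\perp$.

It remains to compare the $n\times n$ Toeplitz matrix $\mathsf T(q)$ with $B_dB_d^\top$. We use the classical argument of Helson and Szegő (1960). Let $b(z)=(1-z)^{-d}$, and identify $x\in\mathbb R^n$ with a polynomial of degree less than $n$. Let $P_+$ be the projection of $L^2$ of the circle onto the Hardy space. Then
$$x^\top\mathsf T(q)x=\|\bar bx\|^2,\qquad|B_d^\top x|=\|P_+(\bar bx)\|\le\|\bar bx\|.$$
The function $bx$ lies in the Hardy space, and $|\arg b^2|\le\pi|d|$. So
$$\|P_+(\bar bx)\|\,\|bx\|\ge\operatorname{Re}\langle\bar bx,bx\rangle\ge\cos(\pi d)\|bx\|^2 .$$
Therefore $B_dB_d^\top\le\mathsf T(q)\le\cos^{-2}(\pi d)B_dB_d^\top$. ∎

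**Lemma 6.2.** *Let*
$$p(z)=\frac{z(x+yz)}{(1-\varphi z)(1-\varphi'z)(1-z)^{\beta}}=\sum_jp_jz^j,$$
*where $x,y\in\mathbb R$, $\varphi,\varphi'\in[-1,1]$ and $0\le\beta\le1/2$. Put*
$$N(t)=\frac1{2\pi}\int_{-\pi}^\pi|p(e^{-t+i\lambda})|^2d\lambda=\sum_jp_j^2e^{-2jt}.$$
*Then, with absolute constants, $N(t)\le C_0N(2t)$ for $0<t\le1$, and $\|p(S)\|_F^2\asymp nN(1/n)$ for large $n$.*

*Proof.* Consider $z=e^{-t+i\lambda}$, $z'=e^{-2t+i\lambda}$ and $z''=e^{-2t+i(\lambda+t)}$. Their mutual distances and their distances to the unit circle are all of order $t$. So the factor $z$ and each factor of the denominator have comparable moduli at the three points. By linear interpolation,
$$|x+yz|\le C(|x+yz'|+|x+yz''|).$$
Hence $|p(z)|\le C(|p(z')|+|p(z'')|)$, and integration proves the first claim.

Next, $\|p(S)\|_F^2=\sum_{j<n}(n-j)p_j^2\le e^2nN(1/n)$. For the converse, fix $m=2^k$ with $e^{1-m}C_0^k\le1/2$. For $n\ge m$,
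$$\sum_{j\ge n/2}p_j^2e^{-2jm/n}\le e^{1-m}N(1/n)\le\tfrac12N(m/n).$$
Thus
$$\|p(S)\|_F^2\ge\frac n2\sum_{j<n/2}p_j^2\ge\frac n4N(m/n)\ge\frac n4C_0^{-k}N(1/n).\qquad∎$$

**Lemma 6.3.** *Let $\zeta$ be a standard normal vector. For every matrix $M\ne0$, vector $b$ and $x>0$,*
$$P(|M\zeta+b|\le x)\le\sqrt e\,x/\|M\|_F .$$

*Proof.* Gaussian integration gives
$$E\exp\big(-|M\zeta+b|^2/(2x^2)\big)\le\det(I+MM^\top/x^2)^{-1/2}\le x/\|M\|_F.$$
Apply Markov's inequality. ∎

The last lemma is a finite-dimensional form of the contraction criterion for mixed normal limits (Peccati and Taqqu, 2008). Its proof follows the interpolation method of Nourdin, Nualart and Peccati (2016).

**Lemma 6.4.** *Let $K_1,\dots,K_T$ be real square matrices with $\|K_i\|_F\le1$, $\operatorname{tr}K_i=\operatorname{tr}K_iK_j=0$ and $\|K_iK_j\|_F\le\varepsilon$. For a standard normal vector $\xi$, put $\bar\Delta_i=\xi^\top K_i\xi$ and $\bar J_{ij}=\langle K_i\xi,K_j\xi\rangle$. Then, for every $a\in\mathbb R^T$ and every real symmetric matrix $\Xi$,*
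$$\Big|Ee^{ia^\top\bar\Delta+i\operatorname{tr}\Xi\bar J}-Ee^{-a^\top\bar Ja/2+i\operatorname{tr}\Xi\bar J}\Big|\le C_{a,\Xi}\,\varepsilon .$$

*Proof.* Put $K=\sum_ja_jK_j$. For $0\le s\le1$, let
$$G_s=\exp\Big(is\,\xi^\top K\xi-\tfrac12(1-s^2)|K\xi|^2+i\operatorname{tr}\Xi\bar J\Big).$$
Then $|G_s|\le1$ and $\partial_sG_s=(i\xi^\top K\xi+s|K\xi|^2)G_s$. Since $\operatorname{tr}K=0$, Gaussian integration by parts gives $E[\xi^\top K\xi\,G_s]=E\langle K\xi,\nabla G_s\rangle$. The terms in $|K\xi|^2$ cancel, leaving
$$\frac d{ds}EG_s=-E\,G_s\Big[s\,\xi^\top K^2\xi+i(1-s^2)\langle K^2\xi,K\xi\rangle+2\sum_{j,k}\Xi_{jk}\langle K_jK\xi,K_k\xi\rangle\Big].$$
Because $\operatorname{tr}K^2=0$, we have $E|\xi^\top K^2\xi|\le\sqrt2\|K^2\|_F\le C_a\varepsilon$. By the Cauchy–Schwarz inequality, the other terms have $L^1$ norm at most $C_{a,\Xi}\,\varepsilon$. Integrate over $s\in[0,1]$. ∎
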